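# On the proportion and the typical form of extendible Markov exchangeable sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [Di Cecco, arXiv:0908.4158] the binary Markov exchangeable laws that extend to a given length are described as a polytope, and some volumes are computed numerically. We study these polytopes for any fixed finite number of states and a fixed initial state, as the number $n$ of transitions grows. Draw a law uniformly from those that extend to $r$ transitions. We prove that its total variation distance from the mixtures of Markov chains tends to zero in probability if and only if $r-n\to\infty$. Neither recurrence nor stationarity is assumed. If moreover $r/n$ has a limit, the mixing measure has a nonrandom limit. When the limit of $r/n$ exceeds one, we also obtain a variational formula for the exponential order of the volume. For two states, the proportion of infinitely extendible laws is $2^{-(1/3+o(1))n^3}$.

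## 1. Introduction

The law of a sequence $(X_0,\dots,X_n)$ with values in a finite set is called Markov exchangeable (ME) if paths with the same initial state and the same transition counts have the same probability. It is $r$-extendible if it is the law of the beginning of an ME sequence $(X_0,\dots,X_r)$. Mixtures of Markov chains are ME and extend to every length. The basic question is how far the converse holds.

For ordinary exchangeability on a fixed finite alphabet, Diaconis and Freedman [9] showed that an extension of length $r$ puts the first $n$ terms within $O(n/r)$ of a mixture of i.i.d. laws, and that this order is sharp. For Markov exchangeability they obtained the converse for recurrent infinite sequences [10], and Zaman [18] gave a finite form for stationary ones. A statement about every law needs some such hypothesis. The sequence that stays at 0 for $\lfloor n/2\rfloor$ steps and then at 1 forever is ME, yet its first $n$ steps are at distance $1-O(1/n)$ from every mixture of Markov chains.

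A second line of work, going back to de Finetti [8], regards the extendible laws as a convex body. For exchangeable binary sequences its volume was found by Crisma [7] and Wood [17]. In the infinitely extendible case the body is an affine image of the moment space of $[0,1]$, studied by Karlin and Shapley [14]. Chang, Kemperman and Studden [6] proved that the first moments of a uniform point of that space approach those of the arcsine law (see also [13]). These results rest on cyclic polytopes and canonical moments, which are one-dimensional tools. Di Cecco [11] described the polytopes for partially exchangeable and ME binary sequences, tabulated ME volumes for lengths up to ten, and noted the difficulty of passing to more than two states. We know of no earlier asymptotic result on the ME polytopes.

We join the two questions, for any fixed number $d\ge2$ of states and a fixed initial state. The main result, Theorem 4.2, is that all but a vanishing proportion of the $r$-extendible laws are asymptotically mixtures of Markov chains exactly when $r-n\to\infty$. The distance is total variation on all $n$ steps, and $r-n$ may grow arbitrarily slowly. If also $r/n\to\rho<\infty$, almost all these laws are close to one and the same mixture. If $r/n\to\infty$, we prove that their mixing measures have a common weak limit. Theorem 4.1 shows that for $r/n\to\rho\in(1,\infty]$ the proportion of extendible laws is $\exp(-(c+o(1))n^{d^2-d+1})$, and identifies $c=c(d,\rho)>0$.

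The method is to read the generating function of the transition counts along each eigenvector of a complex matrix. This turns finite extendibility into an extremal problem of pluripotential theory, whose weight is a multiple of the logarithm of a Perron root. Theorems of Berman and Boucksom [3] then give the volume. A dimension count gives the local information that total variation requires.

Section 2 concerns uniform points of a general polytope. Section 3 treats briefly the partially exchangeable case, which has a product structure. Section 4 contains the results on ME laws. The longer proofs are in the appendices.

## 2. A general setting

Let $S$ be a finite set, let $\gamma_x$, $x\in S$, be probability vectors spanning $\mathbb R^N$, and let $\Gamma$ be their convex hull. Normalize volume so that the simplex of all probability vectors has volume one. For $\sigma\subset S$ with $|\sigma|=N$, let $\det\sigma$ be the determinant of $(\gamma_x)_{x\in\sigma}$, so that these vectors span a simplex of volume $|\det\sigma|$. For $u:S\to\mathbb R$ put
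$$u(\sigma)=\sum_{x\in\sigma}u(x),\qquad \Delta(u)=\max_\sigma|\det\sigma|\,e^{u(\sigma)}.$$

Fix a triangulation of $\Gamma$ with vertices among the $\gamma_x$. A uniform point of $\Gamma$ can be written
$$\mathbf w=\sum_{x\in\sigma}Z_x\gamma_x,\qquad Z_x=E_x\Big/\sum_{x'\in\sigma}E_{x'}. \tag{1}$$
Here $\sigma$ is a simplex of the triangulation, chosen with probability proportional to its volume. The $E_x$ are standard exponential variables, independent of each other and of $\sigma$. We set $Z_x=0$ outside $\sigma$. Let $\Pi$ be the orthogonal projection of $\ell^2(S)$ onto the span of the $N$ coordinate functions of $x\mapsto\gamma_x$.

**Proposition 2.1.** **a)** *We have $\Delta(0)\le\operatorname{Vol}\Gamma\le2^NN!\,\Delta(0)$ and $\mathbb E\,e^{u(\sigma)}\le2^NN!\,\Delta(u)/\Delta(0)$.*

**b)** *If $|u|\le t$, then*
$$\log\mathbb E\,e^{u(\sigma)/2}\le|S|\log2+\tfrac12\operatorname{tr}(u\Pi)+e^{2t}\sum_{x,x'}(u(x)-u(x'))^2\,\Pi(x,x')^2 .$$

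*Proof.* a) As $\sigma$ runs over the triangulation, the simplices with vertices $0$ and $e^{u(x)}\gamma_x$, $x\in\sigma$, have disjoint interiors and Lebesgue measure $|\det\sigma|e^{u(\sigma)}/N!$. By Cramer's rule they lie in the symmetric parallelotope spanned by a maximizer in $\Delta(u)$, which has measure $2^N\Delta(u)$. Together with the evident bound $\operatorname{Vol}\Gamma\ge\Delta(0)$, this gives both claims.

b) There are at most $2^{|S|}$ sets $\sigma$. The Cauchy–Schwarz inequality and the Cauchy–Binet formula give
$$\big(\mathbb E\,e^{u(\sigma)/2}\big)^2\le4^{|S|}\,\frac{\sum_\sigma(\det\sigma)^2e^{u(\sigma)}}{\sum_\sigma(\det\sigma)^2}=4^{|S|}\det(\Pi e^u\Pi),$$
where the sums are over all $N$-subsets and the last determinant is taken on the range of $\Pi$. Let $(f_i)$ be an orthonormal basis of that range with $\Pi uf_i=a_if_i$. By Hadamard's inequality and Taylor's formula,
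$$\det(\Pi e^u\Pi)\le\prod_i\langle e^uf_i,f_i\rangle\le\prod_ie^{a_i}\big(1+e^{2t}\|(u-a_i)f_i\|_2^2\big).$$
Finally, $\sum_i\|(u-a_i)f_i\|_2^2=\|(1-\Pi)u\Pi\|_{HS}^2$, which is half the double sum in the statement. ∎

Part b) is akin to the determinant inequality of Breuer and Duits [5, Lemma 3.2].

We also need $\Delta$ for a norm $p$ on a complex space $E$ with basis $(f_i)$. Let $\Delta(p)$ be the maximum of $|\det(l_j(f_i))|$ over functionals $l_j$ of norm at most one. For a weighted supremum norm, multilinearity shows that weighted point evaluations attain the maximum. Put
$$[p:p']_E=\log\Delta(p)-\log\Delta(p').$$
This does not depend on the basis and increases with $p$. Multiplying $p$ by $e^t$ adds $t\dim E$.

**Proposition 2.2.** *If $e^{-t}\le p/p'\le e^t$ and $E'\subset E$ has codimension $k$, then*
$$\big|[p:p']_E-[p:p']_{E'}\big|\le kt+O(\dim E\,\log\dim E).$$

*Proof.* By John's theorem each norm is within a factor $\dim E$ of a Hermitian norm. For Hermitian norms the bracket is the sum of the logarithms of the relative singular values, and those on $E'$ interlace those on $E$. ∎

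## 3. Partially exchangeable binary sequences

Take $g$ groups of binary variables, of sizes $n_i\ge1$, exchangeable within groups, and put $N=\prod_i(n_i+1)$. Let $v$ be the proportion of these laws that are $(r_1,\dots,r_g)$-extendible. Let $v_i$ be the proportion of exchangeable laws of length $n_i$ that are $r_i$-extendible, as computed in [7, 17].

**Proposition 3.1.** *Uniformly in $n_i\le r_i\le\infty$,*
$$\log v=\sum_i\frac N{n_i+1}\log v_i+O(N\log N).$$

*Proof.* For finite $r_i$ the polytope is the convex hull of the tensor products of the hypergeometric vectors of the groups. In each group choose a basis among these vectors with maximal absolute determinant $\Delta_i$. The tensor product of these bases has absolute determinant $\prod_i\Delta_i^{N/(n_i+1)}$, and every vertex has coordinates in $[-1,1]$ with respect to it. So $\Delta(0)$ is within a factor $N^{N/2}$ of this product. Apply Proposition 2.1 a). Infinite $r_i$ follow by a passage to the limit. ∎

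No such reduction is available for ME laws, because the numbers of visits to the states are random and linked to each other.

## 4. Markov exchangeability

Fix $d\ge2$, and put $I=\{0,\dots,d-1\}$ and $D=d(d-1)$. Paths start at 0 unless we say otherwise, and $n$ counts transitions (in [11] it counts variables). For matrices we write $K_i$ for a row sum, $\theta^K=\prod\theta_{ij}^{K_{ij}}$, and $e_{ij}$ for a matrix unit. Positive constants $c,C$ do not depend on $n$.

Let $\Phi_n$ be the set of transition count matrices of paths with $n$ steps, and put $N=|\Phi_n|$. A matrix $K\in\Phi_n$ determines the final state $j(K)$. Let $\nu(K)$ be the number of paths with counts $K$. An ME law is the same as a probability vector $(w_K)_{K\in\Phi_n}$. The $\ell^1$ distance $\|w-w'\|$ is twice the total variation distance between the laws of the paths.

Let $\Theta$ be the set of stochastic matrices. The chain with matrix $\theta\in\Theta$ has $w_K=b_K(\theta)$, where
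$$b_K(\theta)=\nu(K)\theta^K .$$
Let $\mathcal M_n$ be the set of mixtures of these laws.

A *circulation* is a matrix whose $i$-th row and $i$-th column have the same sum for every $i$. Let $\mathbb L_k$ be the set of integer circulations of total $k$. Then $\mathbb L=\mathbb L_0$ is a lattice of rank $D$. Let $Q$ be the polytope of nonnegative circulations of total one, and $Q^\circ$ the set of positive ones. Normalize Lebesgue measure $dy$ so that $\mathbb L$ has covolume one. The map $\vartheta(y)_{ij}=y_{ij}/y_i$ identifies $Q^\circ$ with the positive stochastic matrices, and $(y_i)$ is the stationary law. A probability $\mu$ on $Q^\circ$ thus defines, at every length, the mixture
$$w^\mu_K=\int b_K(\vartheta(y))\,\mu(dy).$$

For $K\in\Phi_n$ put $\bar K=K+e_{j(K)0}$ and $y_K=\bar K/(n+1)\in Q$. The map $K\mapsto(\bar K,j(K))$ embeds $\Phi_n$ in $\mathbb L_{n+1}\times I$. By Euler's theorem its image contains every pair whose first member has positive entries. Hence
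$$N\sim d\,|Q|\,n^D. \tag{2}$$

Whittle's formula [16], valid for any initial state, reads
$$\nu(K)=\tau(K)\,\frac{\prod_iK_i!}{\prod_{i,j}K_{ij}!},\qquad \tau(K)=\frac{\mathsf t(K)}{\prod_{i\ne j(K)}\max(K_i,1)}\in[n^{-d},1]. \tag{3}$$
Here $\mathsf t(K)$ counts the trees in the multigraph $K$ that span the visited states and are directed toward $j(K)$. With $J(z,\theta)=\sum z_{ij}\log\frac{z_{ij}}{z_i\theta_{ij}}$, it gives
$$(n+1)^{-2d^2}e^{-nJ(K/n,\theta)}\le b_K(\theta)\le e^{-nJ(K/n,\theta)}\qquad(\theta\in\Theta). \tag{4}$$
Combined with Stirling's formula and the Markov chain tree theorem, it also gives the classical local limit theorem
$$b_K(\vartheta(y))=n^{-D/2}\Big(y_{j(K)}\,g_y(z)+o(1)\,e^{-c|z|^2}\Big),\qquad z=\frac{K-ny}{\sqrt n}. \tag{5}$$
This is uniform in $K$, in the initial state, and in $y$ in a compact subset of $Q^\circ$. The function $g_y(z)$ is proportional to $\exp\big(-\sum(z_{ij}-z_i\vartheta(y)_{ij})^2/2y_{ij}\big)$, and is a probability density on the span of $\mathbb L$.

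We now let $\theta$ be complex. Let $\mathbb A\cong\mathbb C^D$ be the space of complex matrices with unit row sums. Call a complex matrix $A$ *generic* if it has no zero entry, has $d$ distinct nonzero eigenvalues, and no right eigenvector has a zero coordinate. The other matrices form a proper algebraic subset. Let $U$ be the set of generic matrices in $\mathbb A$.

If $A$ is generic and $Av=\lambda v$ with $v_0=1$, then
$$\theta(A,\lambda)_{ij}=\frac{A_{ij}v_j}{\lambda v_i}$$
defines a point of $U$. The factors $v_j/v_i$ telescope along a path. So for every function $f$ on $\Phi_r$,
$$\sum_{R\in\Phi_r}f(R)\,\nu(R)A^R\,v_{j(R)}=\lambda^r\sum_{R\in\Phi_r}f(R)\,b_R\big(\theta(A,\lambda)\big). \tag{6}$$
Since the eigenvectors form a basis, (6) shows that the polynomials $b_R$, $R\in\Phi_r$, are linearly independent on $\mathbb A$, and hence on $\Theta$. In particular $\mathcal M_n$ has positive volume.

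### 4.1 Extendibility

For $R\in\Phi_r$, $r\ge n$, let $\gamma_R$ be the law of the first $n$ steps of a uniform path with counts $R$. For any positive $\theta\in\Theta$,
$$\gamma_R(K)=\frac{\nu(K)\,\nu(R-K)}{\nu(R)}=\frac{b_K(\theta)\,b_{R-K}(\theta)}{b_R(\theta)}. \tag{7}$$
The terms in $R-K$ refer to paths starting at $j(K)$, and vanish if there are none. The $r$-extendible laws form the polytope $\Gamma_r^{(n)}=\operatorname{conv}\{\gamma_R\}$. The infinitely extendible laws form $\Gamma_\infty^{(n)}=\bigcap_r\Gamma_r^{(n)}$, which contains $\mathcal M_n$.

In what follows $n\to\infty$ and $r=r(n)$ satisfies $n\le r\le\infty$. The function $\kappa_d$ and the probability measures $\mu_\rho$ on $Q^\circ$, $1\le\rho\le\infty$, are defined in Section 4.2.

**Theorem 4.1.** *If $r/n\to\rho\in[1,\infty]$, then*
$$\log\operatorname{Vol}\Gamma_r^{(n)}=-(\kappa_d(\rho)+o(1))\,nN .$$
*The function $\kappa_d:[1,\infty]\to[0,\infty)$ is continuous, strictly increasing and concave on $[1,\infty)$, with $\kappa_d(1)=0$ and $\kappa_d(\infty)=\lim_{\rho\to\infty}\kappa_d(\rho)$.*

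**Theorem 4.2.** *Let $\mathbf w$ be uniform on $\Gamma_r^{(n)}$.*

**a)** *The distance from $\mathbf w$ to $\mathcal M_n$ tends to zero in probability if and only if $r-n\to\infty$.*

**b)** *If $r-n\to\infty$ and $r/n\to\rho<\infty$, then $\|\mathbf w-w^{\mu_\rho}\|\to0$ in probability.*

**c)** *If $r/n\to\infty$, there are random probability measures $\hat\mu_n$ such that, in probability, $\|\mathbf w-w^{\hat\mu_n}\|\to0$ and $\hat\mu_n\to\mu_\infty$ weakly.*

It suffices to prove both theorems for finite $r$. Indeed, $r=\infty$ can be replaced by a finite $r\ge n^2$ with $\operatorname{Vol}\Gamma_r^{(n)}\le(1+1/n)\operatorname{Vol}\Gamma_\infty^{(n)}$. We may then use (1) with $S=\Phi_r$. The next statement locates the vertices of the random simplex $\sigma$.

**Proposition 4.3.** **a)** *If $r/n\to\infty$, then $N^{-1}\sum_{R\in\sigma}\delta_{y_R}\to\mu_\infty$ weakly in probability.*

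**b)** *If $r/n\to\rho<\infty$ and $\varepsilon>0$, then for large $n$ the set $\Phi_r$ can be partitioned into at most $\varepsilon N$ blocks $B$, of diameter bounded independently of $n$, with*
$$\mathbb E\sum_B\Big|\frac{|\sigma\cap B|}N-\sum_{R\in B}w_R^{\mu_\rho}\Big|\le\varepsilon .$$

Theorem 4.1 and Proposition 4.3 are proved in Appendices B and C.

*Proof of Theorem 4.2.* b) Suppose that $y=y_R$ stays in a compact subset of $Q^\circ$ and $|R-R'|$ stays bounded. Use (7) with $\theta=\vartheta(y)$. By (5), we have $b_K\le Cn^{-D/2}$, and both $b_R/y_{j(R)}$ and $b_{R'}/y_{j(R')}$ are asymptotic to $r^{-D/2}g_y(0)$. Since $r-n\to\infty$, (5) also gives
$$\sum_K\Big|\frac{b_{R-K}}{y_{j(R)}}-\frac{b_{R'-K}}{y_{j(R')}}\Big|\to0 .$$
As $r=O(n)$, we conclude that $\|\gamma_R-\gamma_{R'}\|\to0$ uniformly.

Take the blocks of Proposition 4.3 b). Given $\sigma$, the sum $\sum_{R\in B}Z_R$ has mean $|\sigma\cap B|/N$ and variance at most $|\sigma\cap B|/N^2$. Therefore
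$$\mathbb E\sum_B\Big|\sum_{R\in B}(Z_R-w_R^{\mu_\rho})\Big|\le\varepsilon+\sqrt\varepsilon .$$
Now $\mathbf w-w^{\mu_\rho}=\sum_R(Z_R-w_R^{\mu_\rho})\gamma_R$. Outside blocks of total $w^{\mu_\rho}$-mass at most $\varepsilon$, the points $y_R$ lie in a fixed compact subset of $Q^\circ$, so $\gamma_R$ is constant on each block up to $o(1)$. Hence $\mathbb E\|\mathbf w-w^{\mu_\rho}\|\le3\varepsilon+\sqrt\varepsilon+o(1)$.

c) Put $\hat\mu_n=\sum_RZ_R\delta_{y_R}$, moving atoms on $\partial Q$ to a fixed interior point. The weights $Z_R$ add variance $O(1/N)$ to the integral of a bounded function. So $\hat\mu_n\to\mu_\infty$ by Proposition 4.3 a).

If $y=y_R$ lies in a compact subset of $Q^\circ$ and $|K-ny|=O(\sqrt n)$, then (5) and $r/n\to\infty$ give $b_{R-K}/b_R\to1$. By (7), $\gamma_R$ is then uniformly within $o(1)$ of the law of the chain $\vartheta(y_R)$. Since $\mu_\infty(Q^\circ)=1$, the claim follows.

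a) Sufficiency follows from b) and c) along subsequences. For necessity, pass to a subsequence on which $r-n$ is constant. Fix a closed ball $Q'\subset Q^\circ$ and put $h=e_{00}-e_{11}$. Let $\mathcal K$ be the set of $K\in\Phi_n$ with $j(K)=1$ and $y_K\in Q'$, so that $|\mathcal K|\ge cN$. Define
$$\Omega(w)=\sum_{K\in\mathcal K}|w_K-w_{K+h}|.$$
This function is convex and 2-Lipschitz. It tends to zero uniformly over Markov chains, by (5) for matrices near $\vartheta(Q')$ and by (4) for the others. So it tends to zero uniformly on $\mathcal M_n$.

For $K\in\mathcal K$ let $R=K+(r-n)e_{11}$. Then $\gamma_R(K+h)=0$, while $\gamma_R(K)\ge c$ by (5) and (7). Since $|\Phi_r|-N=o(N)$, all but $o(N)$ of these $R$ belong to $\sigma$. When $R\in\sigma$, conditioning on everything except $E_R$ shows that
$$\Big|\sum_{R'\in\sigma}E_{R'}\big(\gamma_{R'}(K)-\gamma_{R'}(K+h)\big)\Big|\le\eta$$
has probability at most $C\eta$. By Markov's inequality, with probability at least $1-2C\eta-o(1)$ this inequality fails for half of the $K\in\mathcal K$, and also $\sum_{R'\in\sigma}E_{R'}\le2N$. On that event $\Omega(\mathbf w)\ge c\eta/4$. Taking $\eta$ small finishes the proof. ∎

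### 4.2 The constants and the mixing measures

Let $V_n$ be the complex span of the polynomials $b_K$, $K\in\Phi_n$, on $\mathbb A$. For $r\ge n$, each $F\in V_n$ has a unique expansion
$$F=\sum_{R\in\Phi_r}F_r(R)\,b_R .$$
For $F=b_K$ we have $F_r(R)=\gamma_R(K)$. Let $W_m$ be the span of the monomials $\theta^M$, where $M$ is a nonnegative integer circulation of total $|M|\le m$. Put $s(\theta)=\prod_{i,j}\theta_{ij}$.

Write $|A|$ for the matrix of moduli and $\operatorname{spr}$ for the spectral radius. If $A$ has no zero entry, the Perron–Frobenius theorem gives a unique $y=y(A)\in Q^\circ$ such that $|A|$ is diagonally conjugate to $(\operatorname{spr}|A|)\,\vartheta(y)$. On $\mathbb A$ define
$$\varphi(\theta)=\log\operatorname{spr}|\theta|\ \ge0 .$$
We abbreviate plurisubharmonic to psh. The following is proved in Appendix A.

**Proposition 4.4.** *There are a multiple $q$ of $d^2$, a smooth projective compactification $X$ of $\mathbb A$, and a big line bundle $L$ on $X$ with the following properties. Put $m=q\lfloor n/q\rfloor$ and $H_m=H^0(X,L^{\otimes m/q})$.*

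**a)** *$W_m\subset H_m$, and $V_n'=V_n\cap W_m$ has codimension $o(N)$ in both $V_n$ and $H_m$.*

**b)** *The lengths $|F|e^{-q\varphi}$, $F\in W_q$, define a continuous psh metric on $L$. The function $\varphi$ extends continuously to $X$ with values in $[0,\infty]$. For $u\in C_c(Q^\circ)$ the function $u(y(\theta))$, which we also denote by $u$, extends continuously to $X$.*

**c)** *The section $s^{q/d^2}$ vanishes on $\{\varphi=0\}\setminus\Theta$.*

Call $\psi$ a *weight* if $e^{-q\psi}$ is a possibly singular metric on $L$. It is continuous if $\psi-\varphi\in C(X)$. For such a weight and a compact non-pluripolar set $B\subset X$, put
$$\|F\|_{B,\psi}=\max_B|F|e^{-m\psi}\qquad(F\in H_m).$$
The envelope $\mathcal P_B\psi$ is the upper semicontinuous regularization of the supremum of the psh weights that are at most $\psi$ on $B$. By definition,
$$|F|\le\|F\|_{B,\psi}\,e^{m\mathcal P_B\psi}. \tag{8}$$
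Let $\operatorname{MA}$ be the non-pluripolar Monge–Ampère operator, normalized so that envelopes have mass one. Its measures do not charge proper subvarieties. Let $\mathcal E(B,\psi)$ be the value at $\mathcal P_B\psi$ of the Monge–Ampère energy, which is the primitive of $\operatorname{MA}$. We use these known results.

**Theorem 4.5** ([3], [12]). **a)** *As $m\to\infty$,*
$$\frac{[\,\|\cdot\|_{B,\psi}:\|\cdot\|_{B',\psi'}]_{H_m}}{m\dim H_m}\to\mathcal E(B',\psi')-\mathcal E(B,\psi).$$

**b)** *$\mathcal E(B,\psi)$ is nondecreasing and concave in $\psi$. Its derivative in a direction $f\in C(X)$ is $\int f\operatorname{MA}(\mathcal P_B\psi)$. If envelopes increase almost everywhere to an envelope, their energies converge to its energy.*

**c)** *$\operatorname{MA}(\mathcal P_X\psi)$ is carried by the closed set $\{\mathcal P_X\psi=\psi\}$. If $\psi_1\le\psi_2$ are weights, with $\psi_1$ psh and $\psi_2$ smooth, then $\operatorname{MA}(\psi_1)$ and $\operatorname{MA}(\psi_2)$ have the same restriction to $\{\psi_1=\psi_2\}$.*

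The last assertion is the main theorem of Di Nezza and Trapani [12], which extends a result of Berman [2]. The rest is in [3]: see Corollary A, Theorem B, Section 0.2 and Proposition 1.10.

The set $\Theta$ is not pluripolar, and $\varphi=0$ on it. Fix $T\ge3$ with $\mathcal P_\Theta\varphi\le\varphi+T-3$. Put $\varphi_1=\varphi$, and for $1<\rho<\infty$ put
$$\varphi_\rho=\varphi+\min\{(\rho-1)\varphi,\,T\}.$$
This is $\rho\varphi$, truncated so as to be a continuous weight. For $u\in C_c(Q^\circ)$ let $\mathcal E_\rho(u)=\mathcal E(X,\varphi_\rho-u)$ and $\mathcal E_\infty(u)=\mathcal E(\Theta,\varphi-u)$. We define
$$\kappa_d(\rho)=\mathcal E_\rho(0)-\mathcal E_1(0). \tag{9}$$
The measure $\mu_\rho$ is the image under $y:U\to Q^\circ$ of $\operatorname{MA}(\mathcal P_X\varphi_\rho)$ if $\rho<\infty$, and of $\operatorname{MA}(\mathcal P_\Theta\varphi)$ if $\rho=\infty$.

For finite $\rho$, the density of $\mu_\rho$ counts eigenvalues. Matrices without zero entries, taken modulo scalars and diagonal conjugation, form the complex torus $\operatorname{Hom}(\mathbb L,\mathbb C^*)$, through $h\mapsto A^h$. Writing $A^h=\vartheta(y)^h\alpha(h)$ identifies this torus with $Q^\circ\times\mathbb T$, where $\mathbb T$ is the dual group of $\mathbb L$, with Haar probability $d\alpha$. The natural map $\pi:U\to Q^\circ\times\mathbb T$ is a $d$-sheeted covering of a set of full measure. Its fibre over the class of $A$ consists of the points $\theta(A,\lambda)$.

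The function $\varphi-\log|\theta_{00}|$ is the pull-back of a smooth function of the logarithmic moduli on this torus. The gradient of that function is $y-e_{00}$, because
$$\frac{\partial\log\operatorname{spr}|A|}{\partial\log|A_{ij}|}=y_{ij}.$$
Hence $\operatorname{MA}(\varphi)$ is proportional to $\pi^*(dy\,d\alpha)$. Its mass is one, so it equals $\pi^*(dy\,d\alpha)/(d|Q|)$.

Let $\mathcal C_\rho=\{\mathcal P_X\varphi_\rho=\varphi_\rho\}$. Since
$$\mathcal P_X\varphi_\rho\le\mathcal P_\Theta\varphi\le\varphi+T-3, \tag{10}$$
we have $\varphi_\rho=\rho\varphi$ near $\mathcal C_\rho$. Given a compact subset of $\mathcal C_\rho\cap U$, a partition of unity provides a smooth weight that dominates $\varphi_\rho$ and equals it near that subset. Theorem 4.5 c) therefore gives
$$\operatorname{MA}(\mathcal P_X\varphi_\rho)=\rho^D\,\mathbf 1_{\mathcal C_\rho}\operatorname{MA}(\varphi). \tag{11}$$
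Let $k_\rho(y,\alpha)$ be the number of points of $\pi^{-1}(y,\alpha)$ in $\mathcal C_\rho$. We obtain
$$\frac{d\mu_\rho}{dy}=\frac1\beta\int k_\rho(y,\alpha)\,d\alpha,\qquad \beta:=\frac{d|Q|}{\rho^D}=\iint k_\rho\,dy\,d\alpha . \tag{12}$$
Since $\varphi$ is psh, $\mathcal C_1=X$. Thus $\mu_1$ is the uniform distribution on $Q$.

#### 4.2.1 The ∞-extendible binary case

**Theorem 4.6.** *For $d=2$ we have $\kappa_2(\infty)=\frac23\log2$, that is,*
$$\operatorname{Vol}\Gamma_\infty^{(n)}=2^{-(1/3+o(1))n^3}.$$
*Under $\mu_\infty$ the transition probabilities $\theta_{00}$ and $\theta_{11}$ are independent, each with the arcsine law on $[0,1]$.*

*Proof.* Put $a=\theta_{00}$ and $b=\theta_{11}$. Then $W_m$ consists of all polynomials in $(a,b)$ of total degree at most $m$, so we may take $X=\mathbb P^2$. Thus $\mu_\infty$ is the equilibrium measure of the square, which is the product of two arcsine laws [1].

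By (14) below, $\log\Delta(\|\cdot\|_{\Theta,\varphi})=-(\kappa_2(\infty)+o(1))nN$ in the basis $(b_K)$, and $N\sim n^2/2$. As in [11], consider the polynomials
$$1,\qquad(1-a)a^ib^k\quad(i+k\le n-1).$$
Each $\theta^K$ is an integer combination of them. Conversely, they are probabilities of cylinder events, hence integer combinations of the $\theta^K$. The change of basis therefore has determinant $\pm1$.

The maximal determinant of these polynomials on the square is $4^{-n^3/3}e^{O(n^2\log n)}$. For the upper bound, replace powers by the monic Chebyshev polynomials of $[0,1]$ and apply Hadamard's inequality. For the lower bound, put one point on $a=1$ and average the squared determinant over the others, with the product arcsine law. In graded order, the Gram–Schmidt residual of $(1-a)a^ib^k$ has norm at least $4^{-(i+k+1)}$, as one sees by pairing it with the Chebyshev product of bidegree $(i+1,k)$.

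It remains to include the factors $\nu(K)$. By (3), $(nN)^{-1}\sum_K\log\nu(K)$ tends to the mean of
$$\sum_iy_i\log y_i-\sum_{i,j}y_{ij}\log y_{ij}$$
for $y$ uniform on $Q$. Here $(y_{00},y_{11},2y_{01})$ is uniform on a triangle, and $y_0$ has density $4\min(t,1-t)$. The two sums have means $\frac13\log2-\frac56$ and $-\frac13\log2-\frac56$. Hence $\kappa_2(\infty)=\frac43\log2-\frac23\log2$. ∎

## 5. Concluding remarks

Exact and approximate representability behave very differently. Suppose that $r-n\to\infty$ and $r/n$ stays bounded. By Theorem 4.1, at most a fraction $e^{-cnN}$ of the $r$-extendible laws are infinitely extendible. By Theorem 4.2, almost all of them are nevertheless within $o(1)$ of a mixture of Markov chains. So failure of exact extendibility does not by itself show that a mixture model fits badly.

Some questions remain. We have no closed form for (9) when $1<\rho<\infty$, or when $d\ge3$ and $\rho=\infty$. For $r/n\to1$, Theorem 4.1 says only that the logarithm of the volume is $o(nN)$. For $r/n\to\infty$, we have not shown that $\hat\mu_n$ can be replaced by $\mu_\infty$ in the total variation statement.

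## Appendix A. Proof of Proposition 4.4

a) A nonnegative integer circulation is a sum of simple cycles, loops included. So the graded algebra $\bigoplus_mW_m$ is finitely generated. Hence there is $q$, divisible by $d!$ and $d^2$, such that products of $k$ elements of $W_q$ span $W_{kq}$ for every $k$.

The monomials $\theta^M$ with $|M|\le q$ include the constant 1, so they define a morphism from $\mathbb A$ to a projective space. Let $Y$ be the closure of its image. The cycle monomials determine a matrix without zero entries up to diagonal conjugation. If 1 is a simple eigenvalue, at most one conjugate has unit row sums. Thus the morphism is injective on $U$, and birational onto $Y$.

By resolution of singularities it extends to a smooth projective compactification $X$ of $\mathbb A$. Let $L$ be the pull-back of the hyperplane bundle. Then $W_{kq}\subset H_{kq}$, and both dimensions are asymptotic to $\deg(Y)k^D/D!$.

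Adding the all-ones matrix to a nonnegative integer circulation gives the counts of a closed path from 0. Hence $sW_{m-d^2}\subset V_n\cap W_m$. By birationality there are a polynomial $g\ne0$ and an integer $k_0$ with $g/\theta_{j0}\in W_{k_0}$ for all $j$. Since $g\theta^K=(g/\theta_{j(K)0})\,\theta^{\bar K}$, we get $gV_n\subset W_{n+1+k_0}$. These two inclusions show that $V_n'$, $V_n$ and $H_m$ have asymptotically equal dimensions.

b) The coefficients of the characteristic polynomial of $|\theta|$ are polynomials in the numbers $|\theta^M|$, with $M$ a simple cycle. So $e^{q\varphi}$ is a continuous function, homogeneous of degree one, of the moduli of the projective coordinates $(\theta^M)^{q/|M|}$. It dominates the modulus of every coordinate, because $|\theta^M|\le e^{|M|\varphi}$ and $\varphi\ge0$. It therefore defines a continuous metric on $L$.

The logarithm of the Perron root is a convex increasing function of the logarithms of the entries [15]. So the metric is psh on $U$, and by continuity on $X$.

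The section 1 has length $e^{-q\varphi}$, which extends $\varphi$ to $X$. Likewise the functions $\vartheta(y(\theta))^M=|\theta^M|e^{-|M|\varphi}$ extend continuously. Where all of them are positive they determine $y$ continuously. Near a point where one vanishes, $y$ avoids any given compact subset of $Q^\circ$. This extends $u$.

c) Let $\theta\in U$ tend to a point $x$ at which $\varphi=0$ and $s\ne0$. Then $\vartheta=\vartheta(y(\theta))$ tends to a positive stochastic matrix $\vartheta^*$. Write $|\theta_{ij}|=e^\varphi\vartheta_{ij}v_j/v_i$, with $v$ a positive probability vector. The rows of $|\theta|$ have sum at least one, so $e^\varphi\vartheta v\ge v$. Every limit point of $v$ then satisfies $\vartheta^*v\ge v$, and is therefore constant. Thus $|\theta|\to\vartheta^*$. Since the rows of $\theta$ have sum one, $\theta\to\vartheta^*$, and $x\in\Theta$. ∎

## Appendix B. Proof of Theorem 4.1 and Proposition 4.3 a)

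Throughout, $u\in C_c(Q^\circ)$ and $|u|\le1$. For $F\in V_n$ put
$$\|F\|_{r,u}=\max_{R\in\Phi_r}|F_r(R)|\,e^{nu(y_R)}.$$
Let $\Delta_r(u)$ be $\Delta(\|\cdot\|_{r,u})$ in the basis $(b_K)$. It is the quantity of Proposition 2.1 for the function $R\mapsto nu(y_R)$. Note that $\Delta_n(0)=1$.

We use the maximum principle in the following form. Let $O$ be a neighbourhood of a point $x$ in a complex manifold, and $Y_0$ a nowhere dense analytic subset. There is a compact $B\subset O\setminus Y_0$ such that $|G|\le\max_B|G|$ on a fixed neighbourhood of $x$, for every $G$ holomorphic on $O$. To see this, take a small disc centred at $x$ whose boundary misses $Y_0$, together with its nearby translates.

**Lemma B.1.** *Let $r/n\to\rho<\infty$ and $\varepsilon>0$. There is a compact $B\subset U$ such that, for large $n$:*

**a)** *$\|F\|_{r,u}\le e^{\varepsilon n}\max_B|F|e^{-m(\rho\varphi-u)}$ for all $F\in V_n$;*

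**b)** *$\|F\|_{X,\varphi_\rho}\le e^{\varepsilon n}\|F\|_{r,0}$ for all $F\in V_n'$.*

*Proof.* a) Fix $\delta>0$ and $z\in Q$. Moving $z$ slightly toward a fixed interior point gives $y'\in Q^\circ$ with $|u(y')-u(z)|<\delta$ and $J(z,\vartheta(y'))<\delta$. By (4), for large $r$ and all $R$ with $y_R$ in a neighbourhood of $z$,
$$\nu(R)\vartheta(y')^R\ge e^{-2\delta r},\qquad|u(y_R)-u(y')|<2\delta .$$
Put $G_j(A)=\sum_{j(R)=j}F_r(R)\nu(R)A^R$. Cauchy's inequality gives, for these $R$,
$$|F_r(R)|\le e^{2\delta r}\max_j\max_{|A|=\vartheta(y')}|G_j(A)|.$$

By the maximum principle we may replace the torus $|A|=\vartheta(y')$ with a compact set of generic matrices on which $\operatorname{spr}|A|\le e^\delta$ and $|u(y(A))-u(y')|<\delta$. On that set the matrix of normalized eigenvectors has a bounded inverse. So (6) gives
$$|G_j(A)|\le C\max_\lambda|\lambda|^r\,|F(\theta(A,\lambda))|.$$
Here $|\lambda|=(\operatorname{spr}|A|)\,e^{-\varphi(\theta(A,\lambda))}$. The points $\theta(A,\lambda)$ fill a compact subset of $U$, on which $r\varphi=m\rho\varphi+o(n)$. Cover $Q$ by finitely many of these neighbourhoods, with $\delta$ small.

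b) Let $F\ne0$ and $0<\delta<1$. Cover $X$ by open sets on which $L$ is trivial and the local weight $\varphi_\rho$ oscillates by less than $\delta$. The maximum principle gives a compact $B'\subset U$, independent of $F$ and $n$, with
$$\|F\|_{X,\varphi_\rho}\le e^{\delta m}\|F\|_{B',\varphi_\rho}.$$
By (8) and (10), the maximum on $B'$ is not attained where $\varphi_\rho=\varphi+T$. At the other points of $B'$ we have $m\varphi_\rho=r\varphi+o(n)$, and
$$|F(\theta)|\le\|F\|_{r,0}\sum_j(|\theta|^r)_{0j}\le C\|F\|_{r,0}\,e^{r\varphi(\theta)}.\qquad∎$$

**The case $\rho<\infty$.** On $V_n$ we have, for every $r\ge n$,
$$\max_\Theta|F|\le\|F\|_{r,0}\le\|F\|_{n,0}\le C^n\max_\Theta|F|.$$
The first two inequalities come from averaging. The third follows from Lemma B.1 a) with $r=n$, and from the Bernstein–Walsh inequality, since $F$ has degree at most $n$. On $H_m$, the norms $\|\cdot\|_{X,\varphi_\rho-u}$ and $\|\cdot\|_{\Theta,\varphi}$ are within a factor $C^n$ of $\|\cdot\|_{X,\varphi}$, by (8) and (10).

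By Propositions 2.2 and 4.4 a), restricting brackets of these norms from $V_n$ or $H_m$ to $V_n'$ changes them by $o(nN)$. On $V_n'$ we apply Lemma B.1, both with the given $r$ and with $r=n$, noting that $\varphi_\rho\le\rho\varphi$. Theorem 4.5 a) then yields
$$\frac{\log\Delta_r(0)}{nN}\to-\kappa_d(\rho),\qquad\limsup\frac{\log\Delta_r(u)}{nN}\le\mathcal E_1(0)-\mathcal E_\rho(u). \tag{13}$$
In the same way, on $V_n$ with the basis $(b_K)$,
$$\frac{\log\Delta(\|\cdot\|_{\Theta,\varphi})}{nN}\to-\kappa_d(\infty). \tag{14}$$

**The case $\rho=\infty$.** We need two further lemmas.

**Lemma B.2.** *Given $u$ and $\varepsilon>0$, every sufficiently large $a$ has the following property. If $n$ is large and $r\ge n'=\lfloor an\rfloor$, then $\|F\|_{r,u}\le e^{\varepsilon n}\|F\|_{n',u}$ on $V_n$.*

*Proof.* We have $F_r(R)=\sum_{K\in\Phi_{n'}}\gamma_R(K)F_{n'}(K)$, where $\gamma_R$ is now taken at length $n'$. Consider a term with $\gamma_R(K)>0$.

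A tree counted by $\mathsf t(R-K)$ extends to one counted by $\mathsf t(R)$: at each missing state, add the last exit of a fixed path with counts $K$. So $\mathsf t(R-K)\le\mathsf t(R)$. By (3) and (7),
$$\gamma_R(K)\le(n'+1)^d\prod_i\frac{\prod_j\binom{R_{ij}}{K_{ij}}}{\binom{R_i}{K_i}}. \tag{15}$$

Let $\theta\in\Theta$ satisfy $R_{ij}=R_i\theta_{ij}$. There is $\eta>0$, depending only on $u$ and $\varepsilon$, such that for large $n'$
$$|u(y_R)-u(y_K)|>\varepsilon/2\quad\Longrightarrow\quad\max_{i,j}|K_{ij}-K_i\theta_{ij}|\ge\eta n'.$$
Otherwise a passage to the limit would give $z,z'\in Q$ and $\theta\in\Theta$ with $z_{ij}=z_i\theta_{ij}$, $z'_{ij}=z'_i\theta_{ij}$ and $u(z)\ne u(z')$. One of $z,z'$ would lie in $Q^\circ$. Then $\theta$ would be positive, and uniqueness of its stationary law would force $z=z'$.

The factors in the product (15) are hypergeometric probabilities. By Hoeffding's inequality, these exceptional $K$ have total mass at most $2|\Phi_{n'}|(n'+1)^de^{-2\eta^2n'}$. For $a>2/\eta^2$ this is $o(e^{-2n})$, while $e^{n(u(y_R)-u(y_K))}\le e^{2n}$. The remaining terms lose a factor of at most $e^{\varepsilon n/2}$. ∎

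**Lemma B.3.** *$\mathcal E_a(u)\to\mathcal E_\infty(u)$ as $a\to\infty$.*

*Proof.* The envelopes $\mathcal P_X(\varphi_a-u)$ increase with $a$ and are bounded by $\mathcal P_\Theta(\varphi-u)$. Let $\psi$ be a psh weight with $\psi\le\varphi-u$ on $\Theta$. Then $\psi\le\varphi+T-2$ on $X$. For $0<\delta<1$ consider the psh weight
$$\psi'=(1-\delta)\psi+\delta\,(d^{-2}\log|s|-2).$$
It is at most $\varphi+T-2$, since $d^{-2}\log|s|\le\varphi$. It is strictly below $\varphi-u$ on $\Theta$, and by Proposition 4.4 c) on all of $\{\varphi=0\}$. By upper semicontinuity the same holds on $\{\varphi<\eta\}$ for some $\eta>0$.

For large $a$ we have $\varphi_a=\varphi+T$ on $\{\varphi\ge\eta\}$, and so $\psi'\le\varphi_a-u$ everywhere. Letting $\delta\to0$ shows that the limit of the envelopes dominates $\psi$ on $U$. Hence that limit equals $\mathcal P_\Theta(\varphi-u)$ almost everywhere. Apply Theorem 4.5 b). ∎

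Now let $r/n\to\infty$. Lemmas B.2 and B.3 extend the upper bound in (13) to $\rho=\infty$. The matching lower bound for $u=0$ follows from $\|F\|_{r,0}\ge\max_\Theta|F|$ and (14). So (13) holds for every $\rho\in[1,\infty]$.

**Proof of Theorem 4.1.** The asymptotic formula follows from (13) and Proposition 2.1 a). Since it holds along every sequence with $r/n\to\rho$, a diagonal argument shows that $\kappa_d$ is continuous on $[1,\infty]$. Concavity follows from Theorem 4.5 b), because $\varphi_\rho$ is concave in $\rho$.

Let $\rho<\rho'<\infty$ and $f=\varphi_{\rho'}-\varphi_\rho\ge0$. By (10) and Proposition 4.4 c), $f>0$ on $(\mathcal C_\rho\cap U)\setminus\Theta$. This set carries the absolutely continuous measure (11). For small $t>0$, Theorem 4.5 b) therefore gives
$$\mathcal E(X,\varphi_{\rho'})\ge\mathcal E(X,\varphi_\rho+tf)>\mathcal E(X,\varphi_\rho).\qquad∎$$

**Proof of Proposition 4.3 a).** We differentiate in the weight, as is done for Fekete points in [4]. By Proposition 2.1 a), (13) and Theorem 4.5 b),
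$$\limsup\frac1{nN}\log\mathbb E\exp\Big(nt\sum_{R\in\sigma}u(y_R)\Big)\le\mathcal E_\infty(0)-\mathcal E_\infty(tu)=t\int u\,d\mu_\infty+o(t)$$
as $t\to0$. Markov's inequality, with small $t$ of either sign, shows that $N^{-1}\sum_{R\in\sigma}u(y_R)\to\int u\,d\mu_\infty$ in probability. Compactly supported $u$ suffice, because $\mu_\infty(Q^\circ)=1$. ∎

## Appendix C. Proof of Proposition 4.3 b)

The projection $\Pi$ of Section 2 has range $\{F_r:F\in V_n\}$. We show that it is concentrated near the diagonal, and find its diagonal. The argument resembles the localization of Bergman kernels to a contact set in [2], but takes place on the lattice of transition counts.

Regard $\Phi_r$ as a subset of $\mathbb L_{r+1}\times I$, extend $\Pi$ by zero, and write $\Pi(x,x')$ for its $d\times d$ blocks. Tile the affine hull of $Q$ by cells of the lattice $\mathbb L/(r+1)$, one containing each point $x/(r+1)$ with $x\in\mathbb L_{r+1}$. Write $[y]=x$ on that cell, and put
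$$p_n(y,\alpha)=\sum_{h\in\mathbb L}\Pi([y],[y]+h)\,\alpha(h).$$
By Parseval's identity, (2) and (12),
$$\iint\|p_n\|_{HS}^2=\iint\operatorname{tr}p_n=\frac N{(r+1)^D}\to\beta .$$
Let $p$ be a weak $L^2$ limit along a subsequence. It is supported on $Q\times\mathbb T$ and satisfies $\iint\operatorname{tr}p=\beta$ and $\iint\|p\|_{HS}^2\le\beta$.

**Step 1: $\operatorname{rank}p\le k_\rho$ almost everywhere.** Let $\Pi'$ be the projection onto $\{F_r:F\in V_n'\}$. It is real, and $\|\Pi-\Pi'\|_{HS}^2=o(N)$. So it has the same weak limit $p$.

Take a small open set $O\subset\pi(U)$ and a sheet over $O$ that avoids $\mathcal C_\rho$. Choose smoothly on $O$ a representative $A_{ij}=\vartheta(y)_{ij}\omega_{ij}$, with $|\omega_{ij}|=1$, and the eigenpair $(\lambda,v)$ belonging to this sheet. Put $\theta=\theta(A,\lambda)$, so that $|\lambda|=e^{-\varphi(\theta)}$, and put
$$\zeta(R)=\nu(R)A^Rv_{j(R)}.$$
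On the sheet, $\rho\varphi-\mathcal P_X\varphi_\rho$ is positive and lower semicontinuous. So (6), (8) and Lemma B.1 b) give, for $F\in V_n'$,
$$\Big|\sum_RF_r(R)\zeta(R)\Big|=|F(\theta)|e^{-r\varphi(\theta)}\le e^{-cn}\|F\|_{r,0}\le e^{-cn}\|F_r\|_2 .$$
Thus $\|\Pi'\zeta\|_2\le e^{-cn}$, locally uniformly on $O$.

By (5), $r^{D/4}\zeta$ differs by $o(1)$ in $\ell^2$ from the vector-valued function $x\mapsto G_y(x)\,\omega^x\,\xi$, where
$$G_y(x)=r^{-D/4}g_y\Big(\frac{x-(r+1)y}{\sqrt r}\Big),\qquad\xi_j=\frac{y_jv_j}{\omega_{j0}} .$$
Apply $\Pi'$, multiply by $G_y(x)\omega^{-x}$ and sum over $x$. Locally uniformly on $O$ we get
$$\sum_{x,h}G_y(x)G_y(x+h)\,\Pi'(x,x+h)\,\alpha(h)\,\xi(y,\alpha)\to0. \tag{16}$$

Integrate (16) against $\chi\in C_c^\infty(O)$, and put $a_h(y)=\int\chi\,\xi\,\alpha(h)\,d\alpha$. The term of index $h$ is bounded by $C\sup|a_h|$, and these bounds are summable because $\chi\xi$ is smooth. For fixed $h$, uniformly in $x$ and with $z=x/(r+1)$,
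$$\int G_y(x)G_y(x+h)\,a_h(y)\,dy=r^{-D}\big(\|g_z\|_2^2\,a_h(z)+o(1)\big),$$
the main term being zero outside the support of $a_h$. Weak convergence now gives $\iint\chi\,\|g_y\|_2^2\,p\,\xi\,dy\,d\alpha=0$. Hence $p\xi=0$ almost everywhere on $O$.

Countably many such sheets cover $U\setminus\mathcal C_\rho$. The vectors $\xi$ belonging to distinct eigenvalues are linearly independent. So the kernel of $p$ has dimension at least $d-k_\rho$ almost everywhere.

**Step 2: strong convergence.** By Step 1, (12) and the Cauchy–Schwarz inequality,
$$\beta=\iint\operatorname{tr}p\le\iint\sqrt{k_\rho}\,\|p\|_{HS}\le\sqrt\beta\,\Big(\iint\|p\|_{HS}^2\Big)^{1/2}\le\beta .$$
Equality holds throughout. Thus no norm is lost, the convergence is strong, and $\operatorname{tr}p=k_\rho$ almost everywhere.

This applies to every weakly convergent subsequence, so $(p_n)$ is precompact in $L^2$. Its Fourier tails are therefore uniformly small:
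$$\lim_{H\to\infty}\limsup_n\frac1N\sum_{|x-x'|>H}\|\Pi(x,x')\|_{HS}^2=0. \tag{17}$$
Moreover, by (12), the probabilities $N^{-1}\operatorname{tr}\Pi(x,x)$ are within $o(1)$ in $\ell^1$ of the $\mu_\rho$-masses of the cells. The same is true of the probabilities $\sum_{\bar R=x}w_R^{\mu_\rho}$. For a mixing density in $C_c(Q^\circ)$ this follows from (5), and the general case follows by approximation in $L^1$. Therefore
$$\sum_x\Big|\frac{\operatorname{tr}\Pi(x,x)}N-\sum_{\bar R=x}w_R^{\mu_\rho}\Big|\to0. \tag{18}$$

**Step 3: concentration.** Cut $\mathbb L_{r+1}$ into boxes of side $\ell$, in a fixed basis of $\mathbb L$. This cuts $\Phi_r$ into at most $CN/\ell^D$ blocks for large $n$. By (17) and averaging over translations of the grid, we can place the boxes so that, for large $n$,
$$\sum_{x,x'\text{ in different boxes}}\|\Pi(x,x')\|_{HS}^2\le\delta(\ell)N,$$
where $\delta(\ell)\to0$ as $\ell\to\infty$.

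Apply Proposition 2.1 b) to each function that equals $t$ or $-t$ on every block. There are at most $2^{|\Phi_r|}$ such functions. Summing the exponential bounds and using Jensen's inequality, we obtain
$$\frac t2\,\mathbb E\sum_B\big|\,|\sigma\cap B|-\operatorname{tr}(\mathbf 1_B\Pi)\big|\le2|\Phi_r|\log2+4t^2e^{2t}\delta(\ell)N .$$
Since $|\Phi_r|=O(N)$, the expectation is at most $\varepsilon N/2$ once $t$, and then $\ell$, are chosen large. Together with (18) this proves the claim. ∎

## References

[1] E. Bedford and B. A. Taylor, The complex equilibrium measure of a symmetric convex set in $\mathbb R^n$, *Trans. Amer. Math. Soc.* 294 (1986).

[2] R. Berman, Bergman kernels and equilibrium measures for line bundles over projective manifolds, *Amer. J. Math.* 131 (2009).

[3] R. Berman and S. Boucksom, Growth of balls of holomorphic sections and energy at equilibrium, *Invent. Math.* 181 (2010); arXiv:0803.1950, whose numbering we follow.

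[4] R. Berman, S. Boucksom and D. Witt Nyström, Fekete points and convergence towards equilibrium measures on complex manifolds, *Acta Math.* 207 (2011).

[5] J. Breuer and M. Duits, The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles, *Adv. Math.* 265 (2014); arXiv:1301.2061.

[6] F.-C. Chang, J. H. B. Kemperman and W. J. Studden, A normal limit theorem for moment sequences, *Ann. Probab.* 21 (1993).

[7] L. Crisma, Quantitative analysis of exchangeability in alternative processes, in *Exchangeability in Probability and Statistics*, North-Holland, 1982.

[8] B. de Finetti, Sulla proseguibilità di processi aleatori scambiabili, *Rend. Ist. Mat. Univ. Trieste* 1 (1969).

[9] P. Diaconis and D. Freedman, Finite exchangeable sequences, *Ann. Probab.* 8 (1980).

[10] P. Diaconis and D. Freedman, De Finetti's theorem for Markov chains, *Ann. Probab.* 8 (1980).

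[11] D. Di Cecco, On the extendibility of partially and Markov exchangeable binary sequences, arXiv:0908.4158 (2009).

[12] E. Di Nezza and S. Trapani, Monge–Ampère measures on contact sets, *Math. Res. Lett.* 28 (2021).

[13] F. Gamboa and L.-V. Lozada-Chang, Large deviations for random power moment problem, *Ann. Probab.* 32 (2004).

[14] S. Karlin and L. S. Shapley, Geometry of moment spaces, *Mem. Amer. Math. Soc.* 12 (1953).

[15] J. F. C. Kingman, A convexity property of positive matrices, *Quart. J. Math.* 12 (1961).

[16] P. Whittle, Some distribution and moment formulae for the Markov chain, *J. Roy. Statist. Soc. B* 17 (1955).

[17] G. R. Wood, Binomial mixtures and finite exchangeability, *Ann. Probab.* 20 (1992).

[18] A. Zaman, A finite form of de Finetti's theorem for stationary Markov exchangeability, *Ann. Probab.* 14 (1986).
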